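\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,xspace}

\newcommand{\mK}{\textsc{miniKanren}\xspace}
\newcommand{\task}[2]{\langle #1,\,#2\rangle}
\newcommand{\rel}[1]{\mathtt{#1}^o}
\newcommand{\con}[1]{\mathtt{#1}}
\newcommand{\fresh}[1]{\mathbf{fresh}\;#1\,.\;}
\newcommand{\maxd}{\operatorname{max}^{\bullet}}
\newcommand{\ET}{\mathfrak{E}}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\mgu}{\mathit{mgu}}
\newcommand{\bag}[1]{\llbracket #1\rrbracket^{*}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}\ }

\begin{document}

\title{Scheduling Complexity of Interleaving Search for Arbitrary Goals and Interrupted Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rozplokhas and Boulytchev estimated the scheduling cost of interleaving search in \mK up to program-dependent constants. Their theorem covers complete, terminating searches over programs in disjunctive normal form whose calls have ground and pairwise distinct answers. Working in the same reference semantics, we remove all these restrictions. With the first $N$ steps of any search we associate an evaluation tree and a weight $W$ determined by its shape, and prove that the scheduling cost lies between $W$ and $\min\{3W,\,W+N\log_2N\}$. No estimate that depends only on this shape can improve either constant. Their recurrence follows, for arbitrary goals and with explicit constants. For interrupted search, which they left open, the tree and the time of each answer are given by exact compositional equations in the lengths and answer times of subgoals.
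\end{abstract}

\section{Introduction}
\label{sec:intro}

\begin{figure}[t]
\[
\begin{array}{l}
\rel{append}=\lambda\,a\,b\,ab\,.\;(a\equiv\con{Nil}\land ab\equiv b)\;\lor\\
\qquad \fresh{h\,l\,lb} a\equiv\con{Cons}(h,l)\land\rel{append}(l,b,lb)\land ab\equiv\con{Cons}(h,lb)\\[2mm]
\rel{append}_{opt}=\lambda\,a\,b\,ab\,.\;(a\equiv\con{Nil}\land ab\equiv b)\;\lor\\
\qquad \fresh{h\,l\,lb} a\equiv\con{Cons}(h,l)\land ab\equiv\con{Cons}(h,lb)\land\rel{append}_{opt}(l,b,lb)
\end{array}
\]
\caption{List concatenation with two orders of conjuncts.}
\label{fig:append}
\end{figure}

The relational languages of the \mK family~\cite{TRS} rely on \emph{interleaving search}~\cite{Transformers}, which finds every answer even when the search space is infinite. The price is \emph{scheduling}: before each step the engine has to walk through a tree of suspended goals to reach the one whose turn has come. Rozplokhas and Boulytchev~\cite{RB} showed that this walk can change the asymptotic complexity of a program. Their main theorem gives a two-sided recurrence for its cost, provided that the program is in disjunctive normal form, all calls return ground answers without repetitions, and the search terminates and is run to its end.

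Very simple queries fall outside these conditions. Take the two relations of Fig.~\ref{fig:append}, which are the motivating example of~\cite{RB}, leave all three arguments free, and ask for $k$ answers. The answers contain variables, the search is infinite, and we stop it midway. We will see that scheduling costs $\Theta(k)$ for $\rel{append}_{opt}$ and $(1+o(1))\,k^3/6$ for $\rel{append}$. The main obstacle to such results is the interruption: an answer found in one branch stops all the others. For this reason the cost of reaching a given answer is left open in~\cite[Sect.~7]{RB}.

In this paper we extend the theorem of~\cite{RB} to all programs of core \mK and all finite prefixes of a search. We keep its semantics and its cost measure, which counts scheduling and ignores the cost of unification. We first derive exact equations for interrupted search (Section~\ref{sec:scheduling}). They arrange the first $N$ steps into an \emph{evaluation tree}, for which we prove the following (Section~\ref{sec:trees}).

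\begin{itemize}
\item The scheduling cost $t_N$ satisfies $W\le t_N\le\min\{3W,\,W+N\log_2N\}$, where $W$ is computed from the sizes of subtrees (Theorem~\ref{thm:main}). The constants do not depend on the program, and $W$ is asymptotically exact whenever the cost grows faster than $N\log N$.
\item The cost recurrence of~\cite{RB} holds without its restrictions and with explicit constants (Theorem~\ref{thm:recurrence}).
\item Among estimates that see only the skeleton of the tree, the factor $3$ and the term $N\log_2N$ are optimal, even for one fixed program that obeys all the restrictions (Theorem~\ref{thm:optimal}).
\item The time of an answer is given, within a factor of $2$, by a closed formula in the delays on the way to it and the lengths of the competing branches (Theorem~\ref{thm:time}).
\end{itemize}

For a complete terminating search, $W$ can be computed from declarative information about answers, with no knowledge of their order. For an interrupted search the equations also use answer times. In both cases, as in~\cite{RB}, the recurrences for a particular program are solved by hand; Section~\ref{sec:evaluation} gives examples. All proofs are collected in Appendix~\ref{sec:proofs}.

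\section{Background: Syntax and Semantics of \mK}
\label{sec:background}

We use the semantics of Rozplokhas, Vyatkin and Boulytchev~\cite{Certified} in the form adopted in~\cite{RB}. Terms are built from constructors, syntactic variables and logic variables $\alpha_1,\alpha_2,\dots$. Goals are
\[
g\;::=\;u_1\equiv u_2\;\mid\;R(\bar u)\;\mid\;g\land g\;\mid\;g\lor g\;\mid\;\fresh{x}g .
\]
Unifications and calls are \emph{atoms}; $\land$, $\lor$ and $\mathbf{fresh}$ are \emph{connectives}. Conjunction associates to the left. A specification gives each relational symbol a definition $R=\lambda\bar x\,.\,g$ with no free variables.

An \emph{environment} $e=(\sigma,n)$ consists of a substitution and a counter of allocated variables. Substitutions are applied on the right, and most general unifiers introduce no new variables. A \emph{state} is a \emph{task} $\task{g}{e}$, a \emph{sum} $s_1\oplus s_2$, a \emph{product} $s\otimes g$, or the terminal state $\Diamond$. A transition is either silent (label $\circ$) or labeled by an environment, called an \emph{answer}. The rules are in Fig.~\ref{fig:rules}. We identify $s\oplus\Diamond$ with $s$ and $\Diamond\otimes g$ with $\Diamond$, which merges the six rules for sums and products into three.

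\begin{figure}[t]
\[
\begin{array}{c}
\task{u_1\equiv u_2}{(\sigma,n)}\xrightarrow{(\sigma\theta,\,n)}\Diamond\quad\text{if }\theta=\mgu(u_1\sigma,u_2\sigma)\\[1mm]
\task{u_1\equiv u_2}{(\sigma,n)}\xrightarrow{\circ}\Diamond\quad\text{if }u_1\sigma,\,u_2\sigma\text{ do not unify}\\[1mm]
\task{\fresh{x}g}{(\sigma,n)}\xrightarrow{\circ}\task{g[\alpha_{n+1}/x]}{(\sigma,n+1)}\\[1mm]
\task{R(\bar u)}{e}\xrightarrow{\circ}\task{g[\bar u/\bar x]}{e}\quad\text{if }R=\lambda\bar x\,.\,g\\[1mm]
\task{g_1\lor g_2}{e}\xrightarrow{\circ}\task{g_1}{e}\oplus\task{g_2}{e}\qquad
\task{g_1\land g_2}{e}\xrightarrow{\circ}\task{g_1}{e}\otimes g_2\\[2mm]
\dfrac{s_1\xrightarrow{l}s_1'}{s_1\oplus s_2\xrightarrow{l}s_2\oplus s_1'}\qquad
\dfrac{s\xrightarrow{\circ}s'}{s\otimes g\xrightarrow{\circ}s'\otimes g}\qquad
\dfrac{s\xrightarrow{e}s'}{s\otimes g\xrightarrow{\circ}\task{g}{e}\oplus(s'\otimes g)}
\end{array}
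\]
\caption{The transition rules.}
\label{fig:rules}
\end{figure}

All tasks are assumed \emph{well-formed}: the free variables of $g$ and the variables of $\sigma$ are among $\alpha_1,\dots,\alpha_n$. Evaluation preserves this property~\cite{Certified}. The rules also commute with renaming: if $g\sigma$ and $g'\sigma'$ are variants, the traces of the two tasks correspond step by step~\cite[proof of Lemma~4.1]{RB}.

The transition system is deterministic. The \emph{length} $d(s)\in\mathbb N\cup\{\infty\}$ is the number of steps in the trace of $s$. Steps are numbered from $1$, and the \emph{time} of an answer is the number of the step that delivers it. Equal answers delivered at different times are counted separately. A step taken from a state costs the height of its leftmost branch:
\[
lh(\task{g}{e})=1,\qquad lh(s_1\oplus s_2)=lh(s_1\otimes g)=1+lh(s_1).
\]
For an integer $0\le N\le d(s)$, called a \emph{budget}, $t_N(s)$ is the total cost of the first $N$ steps. If $d(s)$ is finite, $t(s)=t_{d(s)}(s)$ is the scheduling factor of~\cite{RB}.

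The result we strengthen, \cite[Theorem~4.1]{RB}, makes four assumptions:
\begin{enumerate}
\item[(R1)] goals are in disjunctive normal form (DNF), that is, they are disjunctions of left-associated conjunctions of atoms, each under a prefix of $\mathbf{fresh}$;
\item[(R2)] the search terminates and is run to its end;
\item[(R3)] the answers of every call are ground;
\item[(R4)] no call repeats an answer.
\end{enumerate}
Let $D$ and $T$ be the sums of $d$ and $t$ over all executions of the atoms of a goal $g$. Let $M$ be the largest $d$ among the executions of atoms that come last in their conjunctions, or $0$ if there are none. The theorem says that
\begin{equation}
\label{eq:old}
d=D+\Theta(1),\qquad t=T+\Theta(D-M+1),
\end{equation}
with constants that depend on $g$ but not on the ground terms substituted into it. Assumptions (R3) and (R4) are used to write $D$, $T$ and $M$ in terms of the least Herbrand model.\footnote{In~\cite{RB} a unification that can never succeed is also treated as last. This changes $M$ by at most $1$, and hence $D-M+1$ by at most a factor of $2$.} None of (R1)--(R4) is assumed below unless we say so.

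\section{Scheduling Complexity of Interrupted Search}
\label{sec:scheduling}

The cost of the first answer of a compound state is not determined by the costs of the first answers of its parts. Compositionality returns if we describe a state by three things: its length, its answers with their times, and the function $N\mapsto t_N$. The next two lemmas compute this description for sums and products from the descriptions of the parts. For a complete search their parts (a) and (c) reduce to Lemmas~3.1 and~3.2 of~\cite{RB}. Put
\[
\mathit{share}(N,d_1,d_2)=\min\{d_1,\max\{\lceil N/2\rceil,\,N-d_2\}\}.
\]

\begin{lemma}
\label{lem:sum}
Let $d_1=d(s_1)\ge1$ and $d_2=d(s_2)\ge0$.
\begin{enumerate}
\item[(a)] The trace of $s_1\oplus s_2$ consists of all steps of $s_1$ and $s_2$, with their labels. Its length is $d_1+d_2$.
\item[(b)] Step $x$ of $s_1$ is preceded by $\min\{x-1,d_2\}$ steps of $s_2$. Step $x$ of $s_2$ is preceded by $\min\{x,d_1\}$ steps of $s_1$.
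\item[(c)] Of a budget $N\ge1$, the state $s_1$ receives $p=\mathit{share}(N,d_1,d_2)$ steps and $s_2$ receives $q=N-p$. We have
\[
t_N(s_1\oplus s_2)=t_p(s_1)+t_q(s_2)+\kappa,\qquad\kappa=\min\{N,\,2d_1-1,\,2d_2\}.
\]
Moreover, $\min\{2p-1,2q\}\le\kappa\le\min\{2p,2q+1\}$, and $\kappa=2p$ only if $p=q$.
\end{enumerate}
\end{lemma}

The last inequalities say that, up to one unit, the overhead $\kappa$ depends only on how many steps each side has made. It does not matter whether a side has terminated or has been interrupted.

A product unfolds into a chain of sums, one for each answer of its left part. The budget is divided along this chain.

\begin{lemma}
\label{lem:product}
Let $s\ne\Diamond$ have answers $a_1,a_2,\dots$ at times $\tau_1<\tau_2<\cdots$. Put $\tau_0=0$ and
\[
\Delta_i=\tau_i-\tau_{i-1},\qquad d_i=d(\task{g}{a_i}),\qquad r_i=d(s)-\tau_i+\textstyle\sum_{j>i}d_j .
\]
\begin{enumerate}
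\item[(a)] The trace of $s\otimes g$ consists of all steps of $s$, made silent, and all steps of the tasks $\task{g}{a_i}$, with their labels. Its length is $r_0$.
\item[(b)] Step $x$ of $\task{g}{a_i}$ is step $y_0$ of $s\otimes g$, where
\[
\begin{aligned}
y_{i-1}&=\Delta_i+x+\min\{x-1,r_i\},\\
y_{j-1}&=\Delta_j+y_j+\min\{y_j,d_j\}\qquad(1\le j<i).
\end{aligned}
\]
\item[(c)] Given a budget $N\ge1$, put $q_0=N$. For $i=1,2,\dots$, as long as $a_i$ exists and $N_i=q_{i-1}-\Delta_i$ is positive, put
\[
p_i=\mathit{share}(N_i,d_i,r_i),\quad q_i=N_i-p_i,\quad\kappa_i=\min\{N_i,\,2d_i-1,\,2r_i\}.
\]
Let $k\ge0$ be the last index for which $q_k$ is defined, and let $m=\tau_k+q_k$. Then $s$ receives $m$ steps, $\task{g}{a_i}$ receives $p_i\ge1$ steps for $i\le k$, the other tasks receive none, and
\[
t_N(s\otimes g)=t_m(s)+\sum_{i\le k}t_{p_i}(\task{g}{a_i})+m+\sum_{i\le k}\kappa_i .
\]
\end{enumerate}
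\end{lemma}

Even when the budgets are known, the overheads $\kappa_i$ depend on the order and times of the answers. This dependence is worth at most a factor of $3$. For positive integers $p_1,\dots,p_k$ put
\[
\mu(p_1,\dots,p_k)=\sum_{i\le k}(2p_i-1)-\maxd\{2p_i-1\mid i\le k\},
\]
where $\maxd S=\max(S\cup\{0\})$. The idea of discarding the largest summand comes from~\cite[Lemma~3.3]{RB}.

\begin{lemma}
\label{lem:approx}
In the notation of Lemma~\ref{lem:product}(c), with $\mu=\mu(p_1,\dots,p_k)$,
\[
m+\mu\;\le\;m+\sum_{i\le k}\kappa_i\;\le\;3\,(m+\mu).
\]
\end{lemma}

\section{Complexity Analysis via Evaluation Trees}
\label{sec:trees}

To apply these equations to a program we have to sum over the answers of its subgoals. Without (R3) and (R4) the least Herbrand model no longer lists them. We replace it by a combination of two known devices: the non-ground answers of the s-semantics~\cite{Ssem}, and multiplicities given by counting derivations~\cite{Duplicates}.

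A \emph{derivation} of a goal is a finite tree of choices, and it carries a system of equations. A unification has one derivation, with the system $\{u_1=u_2\}$. A derivation of $g_1\lor g_2$ is a choice of a disjunct together with a derivation of it. A derivation of $g_1\land g_2$ is a pair of derivations, with the union of their systems. A derivation of a call or of $\fresh{x}g$ is formed from a derivation of the instantiated body, where $x$ is replaced by a \emph{local} variable that occurs nowhere else. The multiset $\Ans(g)$ contains one most general unifier for each derivation of $g$ whose system is unifiable. For distinct variables $\bar x$, let $\bag{R}$ be the multiset of tuples $\bar x\theta$ with $\theta\in\Ans(R(\bar x))$.

\begin{lemma}
\label{lem:answers}
\begin{enumerate}
\item[(a)] The answers of $\task{g}{(\sigma,n)}$ correspond bijectively to the elements $\theta$ of $\Ans(g\sigma)$. For a suitable choice of the unifier and of the local variables among $\alpha_{n+1},\alpha_{n+2},\dots$, the answer corresponding to $\theta$ has the substitution $\sigma\theta$.
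\item[(b)] For any goal $h$, the goals $h\theta$ with $\theta\in\Ans(R(\bar u))$ form, up to renaming, the same multiset as the goals $h\,\mgu(\bar u,\bar u')$, where $\bar u'$ ranges over the tuples of $\bag{R}$, renamed apart, that unify with $\bar u$.
\end{enumerate}
\end{lemma}

Thus one multiset per relation serves all calls, and it does not depend on the order of conjuncts or disjuncts. For both relations of Fig.~\ref{fig:append} it contains the tuple $([x_1,\dots,x_j],\,y,\,[x_1,\dots,x_j\mid y])$ once for each $j\ge0$.

Next we record how a budget is distributed over subgoals.

\begin{definition}
Let $s=\task{g}{e}$ and let $N\ge1$ be a budget for $s$. The \emph{evaluation tree} $\ET_N(s)$ has a root labeled by $s$. If $N=1$, the root has no children. Otherwise its children are as follows.
\begin{itemize}
\item For a call or $\mathbf{fresh}$, with $s\xrightarrow{\circ}s'$, there is one \emph{tail}, $\ET_{N-1}(s')$.
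\item For $g_1\lor g_2$ there are the tails $\ET_p(\task{g_1}{e})$ and, if $q>0$, $\ET_q(\task{g_2}{e})$.
\item For $g_1\land g_2$ there are the \emph{head} $\ET_m(\task{g_1}{e})$ and the tails $\ET_{p_i}(\task{g_2}{a_i})$, $i\le k$.
\end{itemize}
Here $p,q,m,p_i$ are given by Lemmas~\ref{lem:sum} and~\ref{lem:product} for the budget $N-1$.
\end{definition}

The tree has $N$ nodes, one for each step. We write $|v|$ for the size of the subtree rooted at $v$, and $m(v)$ for the size of the head of $v$, or $0$ if it has no head. If the tails of $v$ have sizes $p_1,\dots,p_k$, its \emph{weight} is
\[
w(v)=1+m(v)+\mu(p_1,\dots,p_k).
\]
So a node pays once for its head, about twice for every tail except a largest one, and nothing for that one. For the whole tree put
\[
W=\sum_v w(v),\qquad P=\sum_v m(v).
\]
Equivalently, $P$ is the sum over all nodes of the number of head edges above them. We can now state the main result.

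\begin{theorem}
\label{thm:main}
For every specification, every task $s$ and every integer $1\le N\le d(s)$, the values $W$ and $P$ of the tree $\ET_N(s)$ satisfy
\[
N+P\;\le\;W\;\le\;t_N(s)\;\le\;\min\{\,3W,\;N+P+N\log_2N\,\}.
\]
In particular, $t_N(s)\le W+N\log_2N$.
\end{theorem}

The second upper bound separates the two sources of cost. Switching between branches costs at most $N\log_2N$ in total, and everything beyond that and one unit per step is caused by pending conjunctions.

To recover~\eqref{eq:old} we cut the tree at the atoms of the goal. The \emph{frontier} of $\ET_N(s)$ consists of the nodes whose goal is an atom and which have no other such node above them. For a node $v$ labeled by $s_v$ put $t(v)=t_{|v|}(s_v)$. Let $D$ and $T$ be the sums of $|z|$ and $t(z)$ over the frontier. Let $M$ be the largest size of a frontier node reached from the root by tail edges only, or $0$ if there is none. Under (R1)--(R4) these are the quantities of Section~\ref{sec:background}.

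\begin{theorem}
\label{thm:recurrence}
Let $g$ be any goal with $\gamma\ge1$ connectives, let $s=\task{g}{e}$, and let $N\ge1$ be a budget for $s$. Put $X=D-M+1$. Then
\[
D+1\le N\le D+\gamma X,\qquad T+X\le t_N(s)\le T+6\gamma(\gamma+1)X .
\]
If $g$ is in DNF, then $N\le D+\gamma$.
\end{theorem}

So the recurrence for $t$ in~\eqref{eq:old} holds unchanged. The one for $d$ has to change outside DNF, since $g_1\land(g_2\lor g_3)$ executes its disjunction once for each answer of $g_1$.

If a terminating search is run to its end, every subgoal receives its whole length, and the answer times drop out of $W$. Define $\hat d$ and $\hat W$ on goals as follows. Both equal $1$ on unifications. On a call or $\mathbf{fresh}$, each exceeds by $1$ its value on the instantiated body. Finally, with $\theta$ ranging over $\Ans(g_1)$,
\[
\begin{aligned}
\hat d(g_1\lor g_2)&=1+\hat d(g_1)+\hat d(g_2),\\
\hat d(g_1\land g_2)&=1+\hat d(g_1)+\textstyle\sum_\theta\hat d(g_2\theta),\\
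\hat W(g_1\lor g_2)&=\hat W(g_1)+\hat W(g_2)+2\min\{\hat d(g_1),\hat d(g_2)\},\\
\hat W(g_1\land g_2)&=\hat W(g_1)+\textstyle\sum_\theta\hat W(g_2\theta)+1+\hat d(g_1)+\mu\bigl((\hat d(g_2\theta))_\theta\bigr).
\end{aligned}
\]

\begin{corollary}
\label{cor:complete}
If $s=\task{g}{(\sigma,n)}$ terminates, then the recursion above is finite on $g\sigma$, and $d(s)=\hat d(g\sigma)$ and $\hat W(g\sigma)\le t(s)\le3\,\hat W(g\sigma)$.
\end{corollary}

A better choice of weights cannot reduce the gap. The \emph{skeleton} of an evaluation tree keeps the ordered tree, the distinction between heads and tails, and the position of each goal in the program text. It forgets terms and environments. The values $W$, $P$, $D$ and $M$ are functions of the skeleton, and so is every bound obtained by iterating~\eqref{eq:old} with fixed constants. We write $\mathbf n$ for the Peano numeral of $n$, and consider the specification
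\[
\begin{aligned}
\rel{twin}&=\lambda\,n\,x\,.\;(n\equiv\con Z\land x\equiv\con B)\;\lor\\
&\qquad\quad\fresh{k}n\equiv\con S(k)\land\rel{aux}(k,x)\land\rel{twin}(k,x),\\
\rel{aux}&=\lambda\,n\,x\,.\;x\equiv\con A\lor\rel{twin}(n,x).
\end{aligned}
\]

\begin{theorem}
\label{thm:optimal}
The complete searches for $\rel{twin}(\mathbf n,\con A)$ and $\rel{twin}(\mathbf n,\con B)$ satisfy (R1)--(R4) and have the same skeleton, with $N=20\cdot2^n-11$ nodes. Their costs are, respectively,
\[
\tfrac32N\log_2N+O(N)\qquad\text{and}\qquad\tfrac12N\log_2N+O(N).
\]
Hence, for any function $F$ of the skeleton, bounds $F\le t\le CF$ on these searches force $C\ge3$, and bounds $F\le t\le F+CN\log_2N$ force $C\ge1$.

The complete searches for $\rel{aux}(\mathbf n,\con A)$ and $\rel{aux}(\mathbf n,\con B)$ also share a skeleton. Each has one answer, at times $3$ and $N+1$ respectively.
\end{theorem}

It remains to find the budget at which a given answer appears. By the last part of the theorem, the skeleton of the complete search does not determine it even approximately. The information we use instead is the \emph{route} of the answer. This is a list of pairs $(\delta,\rho)$, where $\delta$ is a delay and $\rho$ is the length of a rival branch. The route of an answer of a unification is $(1,0)$. Any other task inherits the answer from a subtask, and puts the following pairs in front of its route there:
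\begin{itemize}
\item $(1,0)$ for a call or $\mathbf{fresh}$;
\item $(1,\rho)$ for a disjunction, where $\rho$ is the length of the other disjunct;
\item $(1,0),(\Delta_1,d_1),\dots,(\Delta_{i-1},d_{i-1}),(\Delta_i,r_i)$ for a conjunction that inherits the answer from $\task{g_2}{a_i}$, in the notation of Lemma~\ref{lem:product}.
\end{itemize}

\begin{theorem}
\label{thm:time}
Let an answer of a task have time $\tau$ and route $(\delta_1,\rho_1),\dots,(\delta_\ell,\rho_\ell)$. Put
\[
\Phi=\min_{I\subseteq\{1,\dots,\ell\}}\Bigl(\sum_{j=1}^{\ell}2^{I(j)}\delta_j+\sum_{j\notin I}2^{I(j)}\rho_j\Bigr),\qquad I(j)=|\{i\in I\mid i<j\}| .
\]
Then $\tau\le\Phi\le2\tau-1$.
\end{theorem}

Informally, each rival either runs to its end ($j\notin I$) or doubles the time of everything below it ($j\in I$). The function $\Phi$ is monotone and homogeneous of degree one. So if all $\delta_j$ and $\rho_j$ are known within a factor $K$, then $\Phi$ is known within the same factor, however long the route is. When the exact time is needed, parts (b) of Lemmas~\ref{lem:sum} and~\ref{lem:product} provide it.

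We can now analyze the example from the introduction. Let $\tau_k$ be the time of the $k$-th answer of $\rel{append}(a,b,ab)$ with free arguments. The recursive call is a variant of this goal, so the length is infinite. The first disjunct has length $3$ and gives $\tau_1=7$. In the second disjunct, the head of the outer conjunction delivers its $k$-th answer at time $\tau_k+2$, and every tail is one successful unification. By Lemma~\ref{lem:product}(b), the product delivers its $k$-th answer at time $\tau_k+2+k$. The outer conjunction, the three $\mathbf{fresh}$, the first disjunct, the disjunction and the call add $9$ steps. Hence
\[
\tau_{k+1}=\tau_k+k+11,\qquad\tau_k=k^2/2+O(k).
\]
Let $P_k$ be the value of $P$ at the budget $\tau_k$. At the budget $\tau_{k+1}$ the recursive call has received exactly $\tau_k$ steps, and the three conjunctions outside it have heads of sizes $1$, $1$ and $\tau_k+2$. So $P_{k+1}=P_k+\tau_k+4$, and Theorem~\ref{thm:main} gives
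\[
t_{\tau_k}=k^3/6+O(k^2\log k).
\]
For $\rel{append}_{opt}$ the same count gives $\tau_{k+1}=\tau_k+12$. Here every head and every first disjunct has size at most $3$, and every conjunction has at most one tail. All weights are therefore bounded, and $t_{\tau_k}=\Theta(k)$.

\section{Evaluation}
\label{sec:evaluation}

We apply the method to several more goals, none of which is covered by~\eqref{eq:old}. The evaluation is analytical; we report no measurements of running time. The goals use $\rel{twin}$ and the following relations.
\[
\begin{aligned}
\rel{dup}&=\lambda\,n\,.\;n\equiv\con Z\lor\fresh{k}n\equiv\con S(k)\land\rel{dup}(k)\land(k\equiv k\lor k\equiv k)\\
\rel{bits}&=\lambda\,x\,.\;x\equiv\con{Nil}\lor\fresh{y}(x\equiv\con O(y)\lor x\equiv\con I(y))\land\rel{bits}(y)\\
\rel{nat}&=\lambda\,x\,.\;x\equiv\con Z\lor\fresh{y}x\equiv\con S(y)\land\rel{nat}(y)
\end{aligned}
\]

\begin{figure}[t]
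\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
goal & stopped at & $N$ & $t_N$\\
\hline
$\rel{append}(a,b,ab)$ & $k$-th answer & $\sim k^2/2$ & $\sim k^3/6$\\
$\rel{append}_{opt}(a,b,ab)$ & $k$-th answer & $12k-5$ & $\Theta(k)$\\
$\rel{dup}(\mathbf n)$ & the end & $\Theta(2^n)$ & $\Theta(2^n)$\\
$\rel{bits}(x)$ & step $N$ & $N$ & $\sim N\log_2N$\\
$\rel{nat}(x)\land\rel{nat}(y)$ & answer $(\mathbf i,\mathbf j)$ & $\Theta(2^i(j+1))$ & $\Theta(2^i(j+1))$\\
$\rel{nat}(x)\land(x\equiv\mathbf k\lor\rel{twin}(x,\con A))$ & first answer & $\Theta(2^{k/2})$ & $\Theta(k\,2^{k/2})$\\
\hline
\end{tabular}
\caption{Numbers of steps and scheduling costs. Bold arguments are numerals, italic ones are free variables.}
\label{fig:table}
\end{figure}

The results are in Fig.~\ref{fig:table}, and the last four rows are derived in the appendix. The last row is a generate-and-test query in which rejecting the candidate $j$ takes $\Theta(2^j)$ steps. Testing the candidates one after another would take $\Theta(2^k)$ steps. Interleaving needs only the square root of this number: it finishes about half of the earlier tests, and each of the others doubles the waiting time.

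\section{Related Work}
\label{sec:related}

The closest work is that of Rozplokhas and Boulytchev~\cite{RB}, and we know of no later strengthening of their theorem. The cost measure, the equations for complete searches and the exclusion of one largest summand are theirs. The proof of Lemma~\ref{lem:approx} refines the argument of their Lemma~3.3, which gives a ratio of $4$ for a single product run to its end. Our additions are the equations for budgets and answer times, the bounds with absolute constants, their optimality, and the removal of (R1)--(R4).

It is well known that nested disjunctions receive geometrically decreasing shares of the steps; this motivates the fair strategies of Lu, Ma and Friedman~\cite{Fair}. Theorem~\ref{thm:time} quantifies the effect when rivals may terminate. The term $P$ is an instance of the cost of left-nested monadic binds, discussed by van der Ploeg and Kiselyov~\cite{Remorse}. Pfingsten and Hemann~\cite{Visual} give a semantics that interleaves only at calls and use it to visualize the search. Kudasov~\cite{Bank} measures the time to the first answer experimentally. His memoization replays the answers of the most general call, which is the principle behind Lemma~\ref{lem:answers}(b).

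That lemma adapts standard facts about the s-semantics of Falaschi et al.~\cite{Ssem} and about multiset semantics~\cite{Duplicates}. The $N\log_2N$ term comes from the classical estimate for merging sets at the cost of the smaller one~\cite{McIlroy}. Following a largest child, as we do in the proof of Theorem~\ref{thm:recurrence}, is the heavy path technique~\cite{Heavy}.

For \textsc{Prolog}, the analyses of Debray and Lin~\cite{DebrayLin} and of Giesl et al.~\cite{Giesl} infer cost bounds automatically. They concern depth-first search and do not model interleaving.

\section{Discussion and Future Work}
\label{sec:discussion}

The scheduling cost of any finite run is determined, within a factor of $3$, by the shape of its evaluation tree. Normal forms, groundness, uniqueness of answers and termination play no part in this.

Two limitations remain. First, our constants belong to the reference semantics. Implementations that suspend at fewer points, such as those modeled in~\cite{Visual}, may explore a different tree before an answer, and they need their own versions of Lemmas~\ref{lem:sum} and~\ref{lem:product}. The costs of unification and of the occurs check must also be added separately.

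Second, the equations have to be solved by hand. For an interrupted search this requires the order of the answers of left conjuncts and the gaps between them, which can be hard to find. It would be useful to identify classes of programs for which routes can be estimated automatically. By Theorem~\ref{thm:time}, estimates of their entries up to a uniform constant factor would be enough to find the order of growth of the number of steps.

\appendix
\section{Proofs}
\label{sec:proofs}

\proofof{Lemma~\ref{lem:sum}}
The two states alternate, starting with $s_1$, until one of them terminates. The other then runs alone. Labels are passed on unchanged. This gives (a) and (b).

The root $\oplus$ is present during the first $\min\{2d_1-1,2d_2\}$ steps and adds $1$ to the cost of each. This gives the equation in (c), with $p$ and $q$ the numbers of steps received. There are three cases.
\begin{enumerate}
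\item If $N\le\min\{2d_1-1,2d_2\}$, then $p=\lceil N/2\rceil$, $q=\lfloor N/2\rfloor$ and $\kappa=p+q$.
\item If $d_1\le d_2$ and $N\ge2d_1$, then $p=d_1\le q$ and $\kappa=2p-1$.
\item If $d_1>d_2$ and $N>2d_2$, then $q=d_2<p$ and $\kappa=2q$.
\end{enumerate}
In each case $p=\mathit{share}(N,d_1,d_2)$ and both bounds on $\kappa$ hold. The equality $\kappa=2p$ occurs only in the first case with $p=q$. \qed

\proofof{Lemma~\ref{lem:product}}
Let $s_i$ be the state reached from $s$ after $\tau_i$ steps, and put $S_i=s_i\otimes g$. If $a_i$ exists, then $S_{i-1}$ silently performs the next $\Delta_i$ steps of $s$ and becomes $\task{g}{a_i}\oplus S_i$. Otherwise $S_{i-1}$ silently performs all the remaining steps of $s$. In both cases each of these steps costs one more than it does in $s$.

It follows that $d(S_i)=r_i$. If there are finitely many answers, this is a downward induction with Lemma~\ref{lem:sum}(a). Otherwise $d(S_{i-1})\ge1+d(S_i)$ for all $i$, and both sides are infinite.

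By Lemma~\ref{lem:sum}(b), step $x$ of $\task{g}{a_i}$ is step $\Delta_i+x+\min\{x-1,r_i\}$ of $S_{i-1}$. Likewise, step $y$ of $S_j$ is step $\Delta_j+y+\min\{y,d_j\}$ of $S_{j-1}$. Labels are preserved. Since $S_0=s\otimes g$, this proves (a) and (b).

For (c), we have $q_i\le r_i$ by induction, so $N_i$ is a budget for $\task{g}{a_i}\oplus S_i$. The numbers $q_i$ strictly decrease, so $k$ exists. For $1\le i\le k$, Lemma~\ref{lem:sum}(c) gives
\[
t_{q_{i-1}}(S_{i-1})=t_{\tau_i}(s)-t_{\tau_{i-1}}(s)+\Delta_i+t_{p_i}(\task{g}{a_i})+t_{q_i}(S_i)+\kappa_i .
\]
By the choice of $k$, the first $q_k$ steps of $S_k$ are all steps of $s$. Thus $t_{q_k}(S_k)=t_m(s)-t_{\tau_k}(s)+q_k$. Adding these equations proves (c). \qed

\medskip
From $q_k=m-\tau_k$ and $q_{i-1}=\Delta_i+p_i+q_i$ we also obtain, for $1\le i\le k$,
\begin{equation}
\label{eq:q}
q_i=m-\tau_i+\sum_{i<j\le k}p_j,\qquad1\le\tau_i\le m .
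\end{equation}

\proofof{Lemma~\ref{lem:approx}}
The case $k=0$ is trivial. Let $k\ge1$. The bounds of Lemma~\ref{lem:sum}(c) apply to each triple $p_i,q_i,\kappa_i$.

\emph{Lower bound.} If $\kappa_i\ge2p_i-1$ for all $i$, we are done. Otherwise let $j$ be the first index where this fails. Then $\kappa_j\ge2q_j\ge\sum_{i>j}2p_i$ by~\eqref{eq:q}. Hence $\sum_{i\le j}\kappa_i\ge\sum_{i\ne j}(2p_i-1)\ge\mu$.

\emph{Upper bound.} Choose $j$ with $p_j$ largest, so that $\mu=\sum_{i\ne j}(2p_i-1)$. By~\eqref{eq:q}, $\kappa_j\le2q_j+1\le2m-1+\sum_{i\ne j}2p_i$. Therefore
\[
\sum_i\kappa_i\le2m-1+\sum_{i\ne j}(\kappa_i+2p_i).
\]
If $p_i\ge2$, then $\kappa_i+2p_i\le4p_i\le3(2p_i-1)$. If $p_i=1$ and $\kappa_i\le1$, then again $\kappa_i+2p_i\le3(2p_i-1)$. The remaining case is $p_i=1$, $\kappa_i=2$, where this bound is exceeded by $1$. In that case $q_i=p_i=1$, which happens for at most one $i$ because the $q_i$ strictly decrease. So $\sum_i\kappa_i\le2m+3\mu$. \qed

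\proofof{Lemma~\ref{lem:answers}}
We use two standard facts. Most general unifiers are unique up to renaming. If $\theta_1=\mgu(E_1)$, then $E_1\cup E_2$ is unifiable exactly when $E_2\theta_1$ is, and $\theta_1\,\mgu(E_2\theta_1)$ is then its most general unifier. Note also that applying a substitution to a goal leaves its derivations unchanged and applies the substitution to their systems.

(a) By Lemmas~\ref{lem:sum} and~\ref{lem:product}, the answers of a disjunction are the disjoint union of the answers of its disjuncts. The answers of a conjunction correspond to pairs formed by an answer $a_i$ of the left conjunct and an answer of $\task{g_2}{a_i}$. A call or $\mathbf{fresh}$ has the answers of its successor. In all cases the constituent answers have smaller times in their own tasks. So recursion on time assigns a derivation to every answer.

We show by induction on a derivation $\pi$, for all tasks at once, that $\pi$ is assigned to exactly one answer if its system is unifiable and to none otherwise, and that this answer has the stated form. For a unification this is the transition rule. Disjunctions, calls and $\mathbf{fresh}$ follow directly from the hypothesis, with $\alpha_{n+1}$ as the local variable in the last case.

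Let $\pi=(\pi_1,\pi_2)$ be a derivation of $(g_1\land g_2)\sigma$, with systems $E_1$ and $E_2$. An answer with derivation $\pi_1$ exists exactly when $E_1$ is unifiable. It is then unique and has the form $a=(\sigma\theta_1,n_1)$ with $\theta_1=\mgu(E_1)$. The local variables of $E_2$ are taken above $\alpha_{n_1}$, so the system of $\pi_2$ for $g_2\sigma\theta_1$ is $E_2\theta_1$. Hence $\task{g_2}{a}$ has an answer with derivation $\pi_2$ exactly when $E_2\theta_1$ is unifiable. That answer is unique and has the substitution $\sigma\theta_1\,\mgu(E_2\theta_1)$. The second standard fact completes the step.

(b) Take new variables $\bar x$ and a derivation of $R(\bar x)$ with system $E$. The same derivation of $R(\bar u)$ has the system $E[\bar u/\bar x]$. We solve $E\cup\{\bar x=\bar u\}$ in two orders. Starting with $\bar x=\bar u$ gives $[\bar u/\bar x]\,\mgu(E[\bar u/\bar x])$. Starting with $E$ gives $\eta\,\mgu(\bar u,\bar x\eta)$, where $\eta=\mgu(E)$. So one of these substitutions exists exactly when the other does, and they differ by a renaming. Their first factors do not change $h$, and $\bar x\eta$ is the element of $\bag{R}$ given by the derivation. \qed

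\proofof{Theorem~\ref{thm:main}}
Define the \emph{local cost} $c(v)$ of a node as $t(v)$ minus the sum of $t(v')$ over its children $v'$. Then $t_N(s)=\sum_vc(v)$. We claim that
\begin{equation}
\label{eq:local}
w(v)\le c(v)\le3\,w(v)\qquad\text{for every node }v .
\end{equation}
The first step of a task costs $1$. So $c(v)=w(v)=1$ for a leaf, a call or $\mathbf{fresh}$. For a conjunction with children, $c(v)=1+m+\sum_i\kappa_i$, and Lemma~\ref{lem:approx} applies. For a disjunction with children, $c(v)=1+\kappa$, and we use Lemma~\ref{lem:sum}(c). If $q=0$, then $w(v)=1$ and $1\le c(v)\le2$. If $q\ge1$, then $w(v)=2\min\{p,q\}\ge2$ and $w(v)\le c(v)\le w(v)+2$. This proves~\eqref{eq:local}. Summing over the tree gives $W\le t_N(s)\le3W$. Also $N+P\le W$, because $\mu\ge0$.

For the last bound put $f(x)=x\log_2x$, with $f(0)=0$. The binary entropy function is concave, so its value at $x$ is at least $2\min\{x,1-x\}$. Taking $x=a/(a+b)$ and multiplying by $a+b$ gives
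\begin{equation}
\label{eq:entropy}
f(a+b)\ge f(a)+f(b)+2\min\{a,b\}\qquad(a,b\ge0).
\end{equation}
We show that every node satisfies
\begin{equation}
\label{eq:potential}
c(v)-1-m(v)\;\le\;f(|v|)-\sum_{v'\text{ child of }v}f(|v'|).
\end{equation}
For a leaf, a call or $\mathbf{fresh}$, the left side is $0$ and the right side is nonnegative. For a disjunction with children, the left side is $\kappa\le2\min\{p,q\}+1$. Two applications of~\eqref{eq:entropy} give
\[
f(p+q+1)\ge f(p+q)+2\ge f(p)+f(q)+2\min\{p,q\}+2 .
\]
For a conjunction with children, the left side is $\sum_i\kappa_i$. Put $b_i=m+\sum_{i<j\le k}p_j$. By~\eqref{eq:q} we have $q_i\le b_i-1$, so
\[
\kappa_i\le2\min\{p_i,b_i\}\le f(b_{i-1})-f(b_i)-f(p_i).
\]
Summing over $i$, with $b_0=|v|-1$ and $b_k=m$, gives~\eqref{eq:potential}. Finally, the sum of~\eqref{eq:potential} over all nodes telescopes to $t_N(s)-N-P\le f(N)$. \qed

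\proofof{Theorem~\ref{thm:recurrence}}
Let $B$ be the set of nodes outside all subtrees rooted in the frontier. It contains the root, and each of its nodes executes a connective of $g$. We have $N=D+|B|$ and $t_N(s)=T+\sum_{v\in B}c(v)$.

\emph{The size of $B$.} Remove from $B$ all edges that join a conjunction to one of its tails. In what remains, the children of a node execute distinct immediate subgoals. So each component contains each connective of $g$ at most once, and has at most $\gamma$ nodes. In DNF every right conjunct is an atom, so no edge inside $B$ is removed and $|B|\le\gamma$.

In general, a removed edge below $v\in B$ corresponds to an answer that the head of $v$ delivers within its budget. By parts (a) and (c) of Lemmas~\ref{lem:sum} and~\ref{lem:product}, a node other than a unification inherits such answers from its tails. So this answer comes from a unification node $z$ reached from the head of $v$ by tail edges, and different answers come from different nodes. The node $z$ also determines $v$, since the last head edge above $z$ starts at $v$. Thus the removed edges are mapped injectively to nodes $z$. Each such $z$ lies in a frontier subtree whose root is below a head edge, and these subtrees have at most $D-M$ nodes in total. So there are at most $X$ components, and $|B|\le\gamma X$.

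\emph{Lower bound.} Start at the root and move to a largest tail until reaching a frontier node or a node with no tails. Since $2p-1\ge p$, the weight of each visited node of $B$ is at least $1$ plus the total size of its unvisited children. These children contain all frontier subtrees except the one we reached, if any, and that one has size at most $M$. By~\eqref{eq:local}, $\sum_{v\in B}c(v)\ge1+D-M$.

\emph{Upper bound.} If $M>0$, let $z^*$ be a frontier node that attains $M$ in its definition, and let $Y$ be the set of nodes outside the subtree of $z^*$. If $M=0$, let $Y$ contain all nodes. Then $|Y|=|B|+D-M\le(\gamma+1)X$.

For $v\in B$ let $Y_v$ be the part of $Y$ in the subtree of $v$. If $v$ is an ancestor of $z^*$, then $z^*$ lies in a tail $v'$ of $v$, and $w(v)\le2(|v|-|v'|)\le2|Y_v|$. Otherwise $w(v)\le2|v|=2|Y_v|$. A path from the root contains at most $\gamma$ nodes of $B$, so each node belongs to at most $\gamma$ of the sets $Y_v$. By~\eqref{eq:local},
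\[
\sum_{v\in B}c(v)\le6\gamma|Y|\le6\gamma(\gamma+1)X ,
\]
as required. \qed

\proofof{Corollary~\ref{cor:complete}}
The recursion for $\hat d$ and $\hat W$ is invariant under renaming, because most general unifiers are unique up to renaming. We show by induction on $d(s)$ that $\ET_{d(s)}(s)$ has size $\hat d(g\sigma)$ and total weight $\hat W(g\sigma)$. At this budget every subtask receives its whole length, which is smaller than $d(s)$. Up to renaming, the goals of the children, with their substitutions applied, are the goals on the right side of the recursion. For a conjunction this is Lemma~\ref{lem:answers}(a), and the other cases are immediate. The remaining summands of the recursion are $1$ for $\hat d$ and the weight of the root for $\hat W$. This completes the induction, and Theorem~\ref{thm:main} gives the bounds on $t(s)$. \qed

\proofof{Theorem~\ref{thm:optimal}}
By induction on $n$, all four searches terminate, $\rel{twin}(\mathbf n,\con A)$ has no answers, and each of $\rel{twin}(\mathbf n,\con B)$, $\rel{aux}(\mathbf n,\con A)$ and $\rel{aux}(\mathbf n,\con B)$ has exactly one. The program is in DNF and all calls have ground arguments, so (R1)--(R4) hold.

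The heads that occur are $n\equiv\con Z$, $n\equiv\con S(k)$ and $H=(n\equiv\con S(k)\land\rel{aux}(k,x))$. Each has the same number of answers for $x=\con A$ as for $x=\con B$, with the same value of $k$. By induction the skeletons coincide, for $\rel{twin}$ and for $\rel{aux}$.

Let $L_n$ be the length of $\rel{twin}(\mathbf n,x)$. For $n=0$ the disjuncts have lengths $3$ and $4$, so $L_0=9$. For $n\ge1$ the first disjunct has length $2$, the call of $\rel{aux}$ has length $L_{n-1}+3$, and $H$ has length $L_{n-1}+5$. The call, the disjunction, $\mathbf{fresh}$ and the outer conjunction add $4$ steps, and the last conjunct adds $L_{n-1}$. So $L_n=2L_{n-1}+11=20\cdot2^n-11$.

We claim that $\rel{twin}(\mathbf n,\con B)$ answers at time $L_n-2$. For $n=0$ the time is $2+3+\min\{2,4\}=7$. Assume the claim for $n-1$. Then the inner call of $\rel{aux}$ answers at time $L_{n-1}+1$ and $H$ at time $L_{n-1}+3$, so $r_1=2$ in the outer product. This product answers at time $(L_{n-1}+3)+(L_{n-1}-2)+2$. The four steps listed above and the two steps of the first disjunct bring the time to $2L_{n-1}+9=L_n-2$. In particular, $\rel{aux}(\mathbf n,\con B)$ answers at time $L_n+1$. On the other hand, $\rel{aux}(\mathbf n,\con A)$ answers at time $3$. So for $x=\con A$ and $n\ge1$ the head $H$ answers at time $5$, and $r_1=L_{n-1}$.

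For $n\ge1$, eleven nodes lie outside the two recursive calls of $\rel{twin}$. Each disjunction among them has a child of size at most $2$. Each conjunction other than the outer one has a head of size $1$. So all of them have local cost $O(1)$, except the outer conjunction. Its local cost is
\[
1+(L_{n-1}+5)+\min\{2L_{n-1}-1,\,2r_1\}=\beta L_{n-1}+O(1),
\]
where $\beta=3$ for $x=\con A$ and $\beta=1$ for $x=\con B$. The total cost $K_n$ therefore satisfies $K_n=2K_{n-1}+\beta L_{n-1}+O(1)$. Dividing by $2^n$ and summing gives
\[
K_n=10\beta\,n\,2^n+O(2^n)=\tfrac{\beta}{2}L_n\log_2L_n+O(L_n).
\]
Finally, $F$ has the same value on both searches, and this value is at most the cost for $\con B$. The upper bound for $\con A$, as $n\to\infty$, gives $C\ge3$ in the first case and $C\ge1$ in the second. \qed

\proofof{Theorem~\ref{thm:time}}
The last pair of a route is $(1,0)$, and every $\delta_j$ is at least $1$. By parts (b) of Lemmas~\ref{lem:sum} and~\ref{lem:product}, $\tau=x_1$, where
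\[
x_\ell=1,\qquad x_j=\delta_j+x_{j+1}+\min\{x_{j+1}-\epsilon_j,\,\rho_j\}.
\]
Here $\epsilon_j=1$ for the pairs $(\Delta_i,r_i)$ and for disjunctions answered by their left disjunct, and $\epsilon_j=0$ otherwise. Define $\tilde x_j$ by the same recursion with all $\epsilon_j=0$. Then
\[
\tilde x_j=\min\{\delta_j+2\tilde x_{j+1},\;\delta_j+\rho_j+\tilde x_{j+1}\},
\]
and this also holds for $j=\ell$ with $\tilde x_{\ell+1}=0$. Expanding the minima, with $I$ the set of indices at which the first alternative is taken, gives $\tilde x_1=\Phi$.

Monotonicity gives $x_j\le\tilde x_j$. We prove $\tilde x_j\le2x_j-1$ by downward induction. It holds for $j=\ell$. For $j<\ell$, writing $x=x_{j+1}$,
\[
\begin{aligned}
\tilde x_j&\le\delta_j+2x-1+\min\{2x-1,\rho_j\}\\
&\le\delta_j+2x+2\min\{x-1,\rho_j\}\;\le\;2x_j-\delta_j\;\le\;2x_j-1 .
\end{aligned}
\]
The case $j=1$ is the theorem. \qed

\medskip\noindent\textbf{Derivation of the last four rows of Fig.~\ref{fig:table}.}

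\emph{The goal $\rel{dup}(\mathbf n)$.} It has $2^n$ answers. For $n\ge1$ its outer conjunction has $2^{n-1}$ tails, each of size $3$. Let $\hat d_n$ and $\hat W_n$ be the values for this goal. Then $\hat d_n=\hat d_{n-1}+3\cdot2^{n-1}+O(1)$ and $\hat W_n=\hat W_{n-1}+\hat d_{n-1}+\Theta(2^n)$. Both are $\Theta(2^n)$, and Corollary~\ref{cor:complete} applies.

\emph{The goal $\rel{bits}(x)$.} Both recursive calls are variants of the goal, so its length is infinite. For large $N$, Lemma~\ref{lem:product}(c) gives them the budgets $p=\lceil(N-7)/2\rceil$ and $p'=\lfloor(N-7)/2\rfloor-1$. Hence the total weight satisfies $W_N=W_p+W_{p'}+N+O(1)$. The difference $E_N=W_N-N\log_2N$ then satisfies $E_N=E_p+E_{p'}+O(\log N)$ with $p,p'\le N/2$, so $E_N=O(N)$. All heads have size at most $3$, so $P\le3N$. Theorem~\ref{thm:main} gives $t_N=N\log_2N+O(N)$.

\emph{The goal $\rel{nat}(x)\land\rel{nat}(y)$.} The goal $\rel{nat}(x)$ has infinite length. Its first answer has time $3$, and each level of recursion adds $6$ steps, so $\mathbf i$ is delivered at time $6i+3$. For the answer $(\mathbf i,\mathbf j)$, Lemma~\ref{lem:product}(b) starts from $6j+3$ and applies $i+1$ maps $y\mapsto2y+\delta$ with $2\le\delta\le6$. Hence $N=\Theta(2^i(j+1))$. The root has weight at most $2N$ and every other node has weight at most $2$. So $t_N=\Theta(N)$.

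\emph{The last goal.} The tail for the candidate $\mathbf j$ has length $L_j+2=\Theta(2^j)$. Only the candidate $\mathbf k$ gives an answer, at its second step. By Lemma~\ref{lem:product}(b), $N=1+y_0$, where $y_k=\Theta(1)$ and
\[
y_j=\Delta_{j+1}+y_{j+1}+\min\{y_{j+1},\,L_j+2\},\qquad3\le\Delta_{j+1}\le6\qquad(0\le j<k).
\]
Let $h=\lceil k/2\rceil$. Bounding the minimum by its first argument for $j\ge h$ and by its second for $j<h$ gives $N=O(2^{k-h}+2^h)$. If the minimum equals its second argument for some $j\ge h$, then $N\ge2^h$. Otherwise $N\ge2^{k-h}$. Hence $N=\Theta(2^{k/2})$.

At time $N$ the generator has made only one step after delivering $\mathbf k$, so no later candidate has started. Each level of recursion in $\rel{twin}$ adds a bounded number of head edges to a path. Thus $P=O(kN)$, and Theorem~\ref{thm:main} gives $t_N=O(k\,2^{k/2})$.

For the lower bound, the candidate $\mathbf j$ with $j<k$ has received $\min\{y_{j+1},L_j+2\}$ steps by Lemma~\ref{lem:sum}(b). So either it has terminated or $y_j\ge2y_{j+1}$. Since $y_0=O(2^{k/2})$, the latter holds for at most $k/2+O(1)$ indices. For large $k$, therefore, some candidate with $j\ge k/2-O(1)$ has terminated. By Theorem~\ref{thm:optimal} its subtree alone costs $\Omega(j\,2^j)=\Omega(k\,2^{k/2})$, and all other local costs are positive. \qed

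\end{document}
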